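# Solvability Thresholds of Fault-Tolerant Multi-Agent Path Planning on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many agents a workspace can sustain when some of them may crash and become permanent obstacles. The setting is multi-agent path planning with crash faults on the obstacle-free $N\times N$ grid, with distinct uniformly random starts and goals and up to $f\ge1$ adversarial crashes. For synchronous execution, we prove that the threshold number of agents has order $\min\{N^{8/5},\,N^2/\min\{f,N\}\}$. Well below it, a randomized polynomial-time planner succeeds with high probability, using only anonymous local failure detectors. Well above it, with high probability no solution exists, even if every crash is announced to all agents. For a single crash, the threshold $N^{8/5}$ also holds under asynchronous execution.

## 1 Introduction

A fleet of warehouse robots should keep working when a few of its members break down. Okumura and Tixeuil (2023) captured this requirement as *multi-agent path planning with crash faults (MAPPCF)*. A crashed agent blocks its vertex forever, and the others notice it only from adjacent vertices. They proved the problem NP-hard, gave necessary conditions for solvability, and proposed an incomplete planner. On grid benchmarks, its success rate falls as the number of agents $n$ or the number of crashes $f$ grows. Such failures do not reveal whether the instances had solutions.

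This leads to our question: *how many agents, and how many crashes, can a grid of a given size sustain?* Without crashes, agents may fill a constant fraction of the $N\times N$ grid (Guo and Yu 2022). Vertex-disjoint paths, the obvious fault-tolerant solution, cannot serve more than $O(N)$ random start-goal pairs. Between these extremes, many agents must use the same vertices. Any such vertex can become an obstacle, and four obstacles suffice to seal a goal.

We make two contributions.

**We determine the threshold for random instances.** On obstacle-free grids with distinct random starts and goals, synchronous execution has three regimes.

| crashes | order of the threshold for $n$ | obstruction |
|---|---|---|
| $1\le f\le N^{2/5}$ | $N^{8/5}$ | a goal surrounded by goals |
| $N^{2/5}\le f\le N$ | $N^2/f$ | a cut of $f$ vertices |
| $f\ge N$ | $N$ | a cut across the grid |

Thus the first crash costs a polynomial factor in capacity, while the next $N^{2/5}$ crashes cost at most a constant factor. In the middle regime, the number of agents times the number of crashes is proportional to the area. Named or global failure detectors do not change these orders.

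**We give planners that attain the threshold.** The synchronous planner makes two sweeps across the grid, ordered so that heavy traffic never encloses a location that is still needed. Its plans have size polynomial in $N$ for every $f$, because it does not enumerate crash patterns. A second planner attains the threshold under asynchronous execution when $f=1$.

Section 2 defines the problem and states the main theorem. Section 3 proves the impossibility results. Sections 4 and 5 present the planners, and Section 6 analyzes them on random instances. Sections 7 and 8 discuss related work and open questions.

## 2 Problem Definition

We follow the model of Okumura and Tixeuil (2023).

**Instance.** The graph $G=(V,E)$ is the four-connected grid on $\{1,\dots,N\}^2$. Each agent $i\in\{1,\dots,n\}$ has a start $s_i$ and a goal $g_i$, called its *terminals*. At most $f\ge1$ agents crash. A crashed agent stays on its vertex forever.

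**Plan and Failure Detector.** A plan is a list of paths, which may repeat vertices, together with transition rules. A rule selects a new path from the current path, the position in it, and the detector's output. The anonymous detector (AFD) reports whether each adjacent vertex is vacant, holds a correct agent, or holds a crashed one. The named detector (NFD) also identifies crashed agents.

**Execution Models.** In SYN, all agents act in lockstep. In each step an agent may crash. Otherwise it applies its rules and advances along its path. Vertex and swap collisions are forbidden. In the asynchronous model SEQ, an unknown schedule activates one agent at a time, each infinitely often. The activated agent applies its rules and advances if its next vertex is vacant.

**Solution.** Plans form a solution if every correct agent eventually stays at its goal, under every pattern of at most $f$ crashes and, in SEQ, every schedule.

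**Random Instance.** The $2n$ terminals form a uniformly random tuple of distinct vertices. Both $n$ and $f$ may depend on $N$. We write *whp* for "with probability tending to one as $N\to\infty$," and assume throughout that $N$ is large. A terminal is *surrounded* if it has four neighbors and all of them are terminals.

**Theorem 1.** *Let $\varphi=\min\{f,N\}$. There is an absolute constant $c>0$ such that the random instance satisfies the following.*

- *(a) If $n\varphi\ge3N^2$ or $n/N^{8/5}\to\infty$, then whp there is no solution in SYN or SEQ, whatever the agents can observe.*
- *(b) If $n\varphi\le cN^2$ and $n=o(N^{8/5})$, then whp a randomized polynomial-time planner returns a solution for SYN with AFD. For $f=1$, the same holds for SEQ with AFD.*
- *(c) If $n/N^{8/5}\to\lambda\in(0,\infty)$ and $4\le f\le cN^2/n$, then whp the instance is solvable in SYN exactly when no terminal is surrounded. With either detector, the probability of solvability tends to $e^{-32\lambda^5}$.*

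**Remarks.** The crashes are chosen with full knowledge of the instance and the plans. Distinct terminals are a natural requirement: if $s_i=g_j$ with $i\ne j$, an immediate crash of $i$ defeats $j$.

## 3 Preliminary Analysis

### 3.1 Necessary Conditions

Both conditions below hold in either execution model, regardless of what the agents observe.

**Lemma 1.** *Let $X\subseteq V$ with $|X|\le f$. If more than $|X|$ agents have no start-goal path avoiding $X$, then there is no solution.*

*Proof.* Crash every agent as soon as it stands on $X$. This causes at most $|X|$ crashes, so one of the agents in question stays correct. It never visits $X$, and hence never reaches its goal. ∎

**Lemma 2.** *There is no solution if (i) some goal has four goals as neighbors, or (ii) $f\ge4$, and a surrounded terminal and its neighbors belong to five different agents.*

*Proof.* Case (i) is an instance of Theorem 4 of Okumura and Tixeuil (2023). In a crash-free execution, the owner of the central goal visits another agent's goal, and it may crash there. For (ii), apply Lemma 1 to the four neighbors. ∎

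### 3.2 Unsolvable Random Instances

*Proof of Theorem 1(a).*

*A. Surrounded goals.* Fix $\lfloor N/3\rfloor^2$ disjoint sets, each consisting of a vertex and its four neighbors. For $n\ge5$, the expected number of these sets filled with goals is $\Theta(n^5/N^8)$. The goals form a uniform $n$-subset of $V$, so these events are pairwise negatively correlated. By Chebyshev's inequality and Lemma 2(i), the instance is solvable with probability $O(N^8/n^5)$.

*B. An overloaded cut.* Suppose $n\varphi\ge3N^2$. If $\varphi<N^{1/5}$, then $n>N^{9/5}$ and part A applies. Otherwise, let
$$X=\{(x,y):x+y=\varphi+1\},\qquad D=\{(x,y):x+y\le\varphi+1\}.$$
Then $|X|=\varphi\le f$, and every path leaving $D$ meets $X$. The fraction $p=|D|/N^2$ lies between $\varphi^2/(2N^2)$ and $(N+1)/(2N)$. Let $Y$ count the agents with exactly one terminal in $D$. We have
$$\mathbb EY\ge2np(1-p)\ge\tfrac32(1-1/N)\,\varphi .$$
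The probability that two given agents are both counted exceeds the product of their individual probabilities by a factor of at most $1+O(N^{-2})$. Hence $\operatorname{Var}Y\le\mathbb EY+O(N^{-2})(\mathbb EY)^2$. Thus $Y>\varphi$ whp, and Lemma 1 applies. ∎

## 4 Solving MAPPCF in SYN

Put $K=\lceil\ln^2N\rceil$ and $W=20000K$. An instance with distinct terminals is *sparse* if:

- **(S1)** every $W\times W$ subgrid contains at most five terminals, and at most two if it touches the boundary of $G$;
- **(S2)** no terminal is surrounded.

This section and the next assume a sparse instance. No attempt is made to optimize constants.

### 4.1 Blocks and Pads

We first give each terminal a private area that a few crashes cannot seal.

**Blocks.** Split $\{1,\dots,N\}$ into $M=\lfloor N/(1000K)\rfloor$ intervals with lengths between $1000K$ and $2000K$. Their products are the *blocks*, which form an $M\times M$ grid. Block $(x,y)$ lies in the $x$-th column from the left and the $y$-th row from the bottom.

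**Boxes.** Around each terminal, take the square of $\ell_\infty$-radius $6K$ in $\mathbb Z^2$. While two rectangles intersect, replace them by their bounding rectangle. A rectangle formed from $k$ terminals has sides at most $13kK$. The first rectangle with $k\ge6$ would have $k\le10$ and would violate (S1). We therefore obtain disjoint *boxes*, each with at most five terminals and sides at most $65K$. By (S1), at most five boxes meet any block.

The $K$ outermost rectangular layers of a box are its *rings*. The remainder is its *core*, which contains the square of radius $5K$ around each of its terminals.

**Docks.** For each box, choose a block containing one of its terminals. This is the *home block* of all terminals in the box. In each coordinate, it differs by at most one from the block containing the terminal.

The box cannot reach both the top and the bottom row of its home block. Suppose that it misses the top row; the other case is symmetric. Then the top side of the core has at least $5K$ consecutive vertices in the home block, and the $K$ vertices above each of them lie in that block too. Choose five disjoint segments of $K$ vertices there, and call them *docks*.

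**Lemma 3.** *The terminals lie in pairwise disjoint connected subsets of $V$, called pads. Each pad lies in the core of its terminal's box and contains a dock.*

*Proof.* Consider a box with $k\le5$ terminals. Let $Q$ be the rectangle obtained by intersecting its core with $V$ and deleting the row of the docks. Choose one *target* in $Q$ adjacent to each dock. It suffices to find $k$ disjoint paths in $Q$ from terminals to targets, since each path can then be joined with its dock.

Otherwise, Menger's theorem gives a set $X$ with $|X|<k$ that meets all terminal-target paths. The rows and columns of $Q$ that avoid $X$ form a connected set. This set contains a target, because the five targets lie in different columns. Let $u\notin X$ be a terminal of the box, and let $Z$ be its component in $Q-X$. Since $Z$ contains no target, every row and column meeting $Z$ also meets $X$.

If $k\le2$, then $Q-X$ is connected, a contradiction. If $k\ge3$, then the box lies inside $V$ by (S1), so $u$ is at distance at least $5K-1$ from the sides of $Q$. As $Z$ meets at most four rows and four columns, all its neighbors in $\mathbb Z^2$ belong to $X$.

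A finite set meeting two rows, or two columns, has at least six neighbors. Thus $Z=\{u\}$, the set $X$ is the neighborhood of $u$, and $k=5$. Since $X$ determines $u$, the other four terminals lie in $X$. This contradicts (S2). ∎

**Parking.** Some agents will stop once on the way, in a designated *parking block*. Such an agent gets a horizontal segment of $K$ vertices, which serves as a core, a dock, and a pad. Adding $K$ rings gives a *parking box* of size $3K\times(2K+1)$. We place it inside the parking block, which is its home block, and fix one vertex of the pad as the *parking vertex*.

We allow at most five parking boxes per block. They can be placed disjointly from all other boxes: a block contains 100 disjoint squares of side $100K$, and the terminal boxes meet at most 20 of them.

A block is *damaged* if at least $K$ crashed agents lie in it outside the cores.

**Lemma 4.** *Suppose that the home blocks of two docks are joined by a path of undamaged blocks. Then the docks are joined by a path whose inner vertices lie in those blocks and avoid all cores and all crashed agents.*

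*Proof.*

*A. Moving between blocks.* Call a row or column of a block *free* if it meets no box and no crashed agent. In an undamaged block, fewer than $5\cdot65K+5\cdot3K+K=341K$ rows are not free, and likewise for columns. The free lines of such a block therefore form a connected set. Since $682K<1000K$, two adjacent undamaged blocks have a free line running through both.

*B. Leaving a dock.* Let $b$ be the undamaged home block of a dock. For each box meeting $b$, select one of its $K$ rings that has no crashed agent in $b$. The part of this ring inside $b$ is connected or empty, because a box cannot reach two opposite sides of $b$.

Among the $K$ columns of $b$ through the dock, select one with no crashed agent outside the cores. Follow it from the dock outward to the selected ring of the dock's own box. From there, follow it up or down to a free row. Neither end of this second segment lies strictly inside a selected ring. Hence every part of it strictly inside such a ring can be replaced by a walk along that ring within $b$. The result avoids all cores and crashed agents. ∎

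### 4.2 Framework Description

Put $L=\lfloor f/K\rfloor+1$. *Fewer than $L$ blocks are ever damaged.* In the rest of Section 4, rows and columns refer to the grid of blocks. Let $(x_i,y_i)$ and $(x_i',y_i')$ be the home blocks of $s_i$ and $g_i$.

**Aisles and Lanes.** Rows whose index is divisible by seven are *aisles*. The six rows between two consecutive aisles form a *strip*. A column of a strip is *clear* if it contains no home block of a goal.

By (S1), six consecutive columns of a strip contain at most five home blocks. Each maximal run of non-clear columns therefore has length at most five, and one of its six rows contains no home block of a goal. The *lane* of the strip consists of all its clear columns and one such row from each run. Restricted to any interval of columns, a lane is connected and meets every column.

A lane has only one block in a non-clear column. Hence the home block of each goal $g_i$ is joined to an aisle by a vertical segment that avoids all lanes. Fix such a segment, the *stub* of $i$, ending in an aisle $m_i$ with $|m_i-y_i'|\le6$. For home blocks outside the strips, the nearest aisle serves.

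**Trips.** Agents move one at a time. A *trip* takes an agent from one of its pads to another within a prescribed set of blocks. This set is the union of a *light part* and a *heavy part*. Few agents will share a block of a light part, while any number may share a block of a heavy part.

An agent is *direct* if $\min\{x_i,y_i,x_i',y_i'\}\le30L$. Every other agent has the parking block $(x_i,m_i)$. The *timetable* lists the trips in three phases.

**Phase 1: Clearing Two Borders.** The direct agents travel from start to goal, in any order. Choose a terminal $u$ of the agent whose home block has a coordinate at most $30L$, and let $v$ be its other terminal.

- If the home block of $u$ is in the first $30L$ columns, the light part is the row of that block together with the column of the home block of $v$. Otherwise, exchange the roles of rows and columns.
- The heavy part is empty.

**Phase 2: Sweeping Left to Right.** The other agents travel from start to parking vertex, in nondecreasing order of $x_i$.

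- The light part consists of two *ramps*, $\{x_i\}\times[y_i-14L,\,y_i]$ and $\{x_i\}\times[m_i-14L,\,m_i]$.
- The heavy part consists of the first $L$ columns and all lane blocks in columns smaller than $x_i$.

**Phase 3: Sweeping Bottom to Top.** The same agents travel from parking vertex to goal, in nondecreasing order of $m_i$.

- The light part consists of the blocks in $[x-L,\,x]\times[m_i-6,\,m_i+6]$ for $x\in\{x_i,x_i'\}$.
- The heavy part consists of all rows up to $m_i-7$.

In Phase 2, an agent changes its row by going out to the left border and returning. The crashes of this traffic can build long walls along the lanes, but cannot cut the aisles outside the first $L$ columns. In Phase 3, an agent uses its aisle to find a way down through those walls.

The timetable is *balanced* if every block is the parking block of at most five agents and belongs to the light parts of fewer than $K$ agents.

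### 4.3 Implementation Details

The *permitted vertices* of a trip are its two pads and the vertices outside the cores in its light and heavy parts. The agent does not know where crashes have occurred, so it has to search. To keep plans small, we use a traversal sequence in the manner of Aleliunas et al. (1979).

**Lemma 5.** *With probability $1-o(1)$, a uniformly random word of $24N^6$ compass directions has the following property. For every $U\subseteq V$ and all $u,v$ in one component of $G[U]$, the walk that starts at $u$, follows the word, and stays put instead of leaving $U$, visits $v$.*

*Proof.* Fix $U,u,v$. The walk is a random walk on a graph with loops in which every vertex has total weight four. Commute time equals total vertex weight times effective resistance (Chandra et al. 1989). So from any vertex of the component, the expected time to reach $v$ is at most $4N^4$. By Markov's inequality, each run of $8N^4$ steps reaches $v$ with probability at least $1/2$. The whole word thus fails with probability at most $2^{-3N^2}$. There are at most $2^{N^2}N^4$ triples $(U,u,v)$. ∎

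Fix such a word, and give each trip its own slot of $24N^6$ steps. During its slot, an agent follows the word, but stays put whenever the indicated vertex is occupied or not permitted. Once it reaches the destination of the trip, it waits. It also waits outside its slots.

Each move depends only on the time, the current vertex, and the detector. To express this as a plan, list a path $(v,v')$ for every time step and every move or wait. At the end of that path, a rule selects the appropriate path for the next step. The primary path is $(s_i)$. There are at most $2n\le N^2$ trips, so the plans can be written in time polynomial in $N$.

### 4.4 Correctness

**Theorem 2.** *For a sparse instance with a balanced timetable, these plans form a solution for SYN with AFD.*

*Proof.* At most one agent moves at a time, and only to a vacant vertex, so there are no collisions. We show by induction along the timetable that every trip is completed unless its agent crashes.

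*A. Reduction to blocks.* Consider a trip of agent $i$. By induction, all other correct agents wait on their own pads. No other agent ever enters the pads of $i$. Thus the only occupied permitted vertices, apart from the position of $i$, hold agents that crashed during earlier trips. They do not change during the slot. By Lemmas 4 and 5, it suffices to find a path of undamaged blocks between the two home blocks, within the light and heavy parts of the trip.

Call a block *worn* if it belongs to the heavy part of an earlier trip. An agent that crashed outside the cores in an unworn block had that block in a light part. By balance, there are fewer than $K$ such agents. Hence *only worn blocks can be damaged*.

*B. Phase 1.* No block is worn, and the light part is connected.

*C. Phase 2.* All worn blocks lie to the left of column $x_i$, so both ramps are undamaged. They lie inside the grid, since $y_i,m_i>24L$. Each ramp meets at least $2L$ aisles and so crosses at least $L$ strips completely. One of those strips has a lane with no damaged block. Likewise, one of the first $L$ columns has no damaged block. The required path follows the first ramp, its undamaged lane, this column, the undamaged lane of the second ramp, and the second ramp.

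*D. Phase 3.* Every worn block lies in the first $L$ columns, in a lane, or in a row up to $m_i-7$. The stub of $i$ is therefore undamaged, and so is aisle $m_i$ within both light rectangles.

Each rectangle spans $L+1$ columns, and one of them has no damaged block anywhere. One of the first $L$ rows also has no damaged block, and $L\le m_i-7$. The required path follows the aisle from the parking block to the undamaged column of its rectangle and descends to this row. It then moves to the undamaged column of the other rectangle, climbs back to the aisle, and follows the aisle and the stub to $(x_i',y_i')$. ∎

## 5 Solving MAPPCF in SEQ

Time slots are unavailable in SEQ. For one crash, we instead send all agents along a single one-way path, the *belt*, which first passes all starts and then all goals. We keep the blocks, terminal boxes, and pads of Section 4.1, without parking. Distances in this section are $\ell_\infty$-distances.

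**Lemma 6.** *In a sparse instance, there are a simple directed path $R$ and, for each terminal, a simple access path from its dock to $R$, with the following properties.*

1. *Along $R$, the ends of the access paths of starts precede those of goals. The two ends of $R$ lie in $10\mathbb Z^2$ and on no access path.*
2. *All these paths run along grid lines whose coordinate is a multiple of ten. Apart from the first vertex of each access path, they avoid the cores.*
3. *Wherever the paths meet, exactly two do so, one horizontally and one vertically, and neither turns. We call such a vertex a junction.*
4. *The belt $R$ and all junctions are at distance at least five from the cores and from the boundary of $G$.*

*Proof.* A grid line has *color* $j\in\{0,\dots,9\}$ if its coordinate is $10j$ modulo $100$.

*A. A tree through all blocks.* A *band* consists of 301 consecutive rows, or columns, of a block that meet no box and whose middle line has color 0. In two side-by-side blocks, the boxes cover at most $650K$ rows, in at most ten intervals. The two blocks therefore have aligned horizontal bands. The same holds for vertically adjacent blocks and vertical bands.

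The middle lines of all bands thus form a connected set. In each block $b$, choose a crossing $c_b$ of two middle lines. Let $T$ be a minimal tree in this set that contains every $c_b$. It turns, branches, and ends only at crossings of middle lines. Consequently, its neighborhood of radius 150 lies within the bands.

*B. The belt.* For $r\in\{10,20\}$, let $C_r$ be the set of vertices at distance exactly $r$ from $T$. The tree runs on a lattice of spacing 100, so its $r$-neighborhood consists of squares and rectangles glued along a tree. This neighborhood is a disc, and its boundary $C_r$ is a cycle.

Choose coordinates so that a leaf of $T$ is at $(0,0)$ and $T$ leaves it to the left. The belt starts at $(10,10)$, heads left, and follows $C_{10}$ around to $(10,0)$. It then moves to $(20,0)$, heads up, and follows $C_{20}$ around to $(20,-10)$. It runs on lines of colors $8,9,0,1,2$. It contains every vertex of the two cycles that lies on a line of color $3,\dots,7$.

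*C. Access paths.* Give the at most five terminals with home block $b$ different colors from $3,\dots,7$. Let $b^\circ$ be $b$ without its five outer layers. Consider a terminal of color $j$.

The tree contains a segment of length 100 starting at $c_b$. Choose a row and a column of color $j$ within distance 100 of $c_b$, one of which crosses this segment. Inside $b$, both avoid all boxes. Around the core of each box meeting $b$, take a rectangular cycle whose sides have color $j$ and lie between 100 and 200 lines away from the core.

Start along a column of color $j$ through the terminal's dock in $b^\circ$. As in part B of the proof of Lemma 4, with these cycles in place of rings, we reach the chosen row and then $T$. The walk stays in $b^\circ$ and runs on lines of color $j$. Its horizontal parts stay at distance at least 100 from all cores. Extract a simple path, and cut it at its first vertex on $C_{10}$ for a start, or on $C_{20}$ for a goal.

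Access paths of equal color lie in different blocks. Any other two paths use disjoint sets of colors, so they can only meet at right angles, away from their turns. The four properties follow. ∎

**Theorem 3.** *Every sparse instance with $f=1$ has a solution for SEQ with AFD, computable in polynomial time.*

*Proof.*

*A. Primary paths.* Each agent follows its start pad, the access path of its start, the belt, the access path of its goal in reverse, and its goal pad. Orient each access path in the direction of travel. Only belt vertices and junctions lie on the primary paths of two agents.

*B. Backup paths.* Suppose that a crash at $z$ blocks another agent's path. If $z$ is a junction of two access paths, the crashed agent owns one of them. The other agent passes around $z$ on the cycle of eight vertices at distance one from it, which no other correct agent uses.

Otherwise $z$ lies on $R$, between vertices $z^-$ and $z^+$. Choose a *bypass* from $z^-$ to $z^+$ along that eight-cycle, with no inner vertex on $R$. One exists because $R$ turns only at points of $10\mathbb Z^2$. If none of $z^-,z,z^+$ is a junction, no access path meets the cycle. If one of them is, then the belt is straight here and either side is available.

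- If $z^-$ is the junction, use the side toward which the access path is directed.
- If $z$ or $z^+$ is the junction, use the opposite side.

Agents on the belt follow the bypass. When $z$ is the junction, an agent approaching it on the access path joins the bypass at its middle vertex. An agent that should leave $z$ on the access path goes to $z^+$ and then takes two more steps around the cycle to rejoin that path.

On detecting a crash at its next vertex $z$, an agent switches to the rest of its primary path, with every visit to $z$ replaced in this way. This requires at most one backup path for each position on the primary path.

*C. Absence of deadlocks.* Let $R'$ be the belt with $z$ replaced by the bypass, or $R$ itself if no bypass is needed. It is a simple directed path. After the crash, or from the outset if none occurs, each correct agent has a fixed finite remaining route that avoids the crashed agent.

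Call a vertex *shared* if it lies on two such routes. A shared vertex outside $R'$ is a junction of two access paths, and its neighbors are not shared. By the choice of sides, every move between two shared vertices is a forward edge of $R'$.

Suppose that some correct agent never finishes. Eventually no agent moves. Goals are not shared and every agent is activated infinitely often, so each unfinished correct agent waits for a vertex occupied by another one. This gives a cycle of waiting agents. All its vertices are shared, so it is a directed cycle in $R'$, a contradiction. ∎

## 6 Analysis of Random Instances

**Lemma 7.** *For a sufficiently small absolute constant $c$, suppose that $n\varphi\le cN^2$ and $n=O(N^{8/5})$. Then whp (S1) holds and, if (S2) also holds, the timetable is balanced.*

*Proof.*

*A. Sparsity.* Put $\rho=2n/N^2=O(N^{-2/5})$. Any $j$ given vertices are all terminals with probability at most $\rho^j$. Hence (S1) fails with probability at most
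$$N^2(\rho W^2)^6+4N(\rho W^2)^3=o(1).$$

*B. A tail bound.* Let $\mathcal E$ be a property of a start-goal pair that has probability $p$ for two independent uniform vertices. For $j\le K$ given agents, each placement of their terminals has probability at most $(N^2-2K)^{-2j}\le2N^{-4j}$. Therefore
$$\Pr[\text{at least $j$ agents satisfy }\mathcal E]\le2\binom nj p^j\le2\left(\frac{enp}{j}\right)^j. \tag{1}$$
For independent uniform vertices, the blocks containing the start and the goal have four independent coordinates. Each takes any given value with probability at most $2/M$. Home coordinates differ from these by at most one, and $m_i$ differs from the goal's block row by at most seven. Thus each event below implies a condition on the agent's own two terminals, to which (1) applies.

*C. Light parts.* Fix a block. If it lies in a light part of an agent, then one of the agent's four coordinates lies in a fixed set of $O(L)$ values, and another lies in a fixed set of $O(1)$ values. There are $O(1)$ such cases:

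- In Phase 1, one coordinate is at most $30L+1$, and a different one is within one of the fixed block's row or column.
- In Phase 2, the start column has $O(1)$ choices, and the start row or goal row has $O(L)$ choices.
- In Phase 3, the goal row has $O(1)$ choices, and the start column or goal column has $O(L)$ choices.

So $p=O(\min\{L,M\}/M^2)$. Since $\min\{L,M\}\le\varphi/K+1$ and $M=\Theta(N/K)$,
$$np=O\!\left(\frac{n\varphi K}{N^2}+\frac{nK^2}{N^2}\right)=O(cK)+o(1),$$
with absolute implied constants. For small $c$, we get $enp\le K/2$. By (1) with $j=K$, some block lies in the light parts of $K$ agents with probability at most $M^22^{1-K}=o(1)$.

*D. Parking.* Parking in a fixed block restricts both the start column and the goal row to $O(1)$ values, so $p=O(M^{-2})$. By (1) with $j=6$, some block receives six agents with probability $O(n^6/M^{10})=o(1)$. ∎

*Proof of Theorem 1(b).* The expected number of surrounded terminals is at most $N^2\rho^5=32n^5/N^8=o(1)$. Apply Lemma 7 and Theorems 2 and 3. ∎

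*Proof of Theorem 1(c).* Some agent has its two terminals within distance two with probability $O(n/N^2)=o(1)$. So whp any surrounded terminal makes the instance unsolvable, by Lemma 2(ii). Lemma 7 and Theorem 2 give the converse.

It remains to count the surrounded terminals. Fix $r$, and consider ordered $r$-tuples of distinct interior vertices. There are $(1+o(1))N^{2r}$ tuples with disjoint closed neighborhoods, and each consists of surrounded terminals with probability $(1+o(1))\rho^{5r}$.

For any other tuple, group its neighborhoods into components under overlap. Each component has $O(N^2)$ placements and covers at least five vertices, and some component covers at least six. Since $N^2\rho^5\to32\lambda^5$, these tuples contribute $O(\rho)=o(1)$.

The $r$-th factorial moment of the count therefore tends to $(32\lambda^5)^r$. By the method of moments, the count converges to a Poisson variable of mean $32\lambda^5$, which is zero with probability $e^{-32\lambda^5}$. ∎

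## 7 Related Work

**Path Planning with Faults.** The closest work is Okumura and Tixeuil (2023), from which we take the model and Lemma 2(i). They leave open whether NFD is strictly stronger than AFD in SYN, and suggest that a wider observation range might help. Theorem 1 does not decide the first question. It shows that neither upgrade changes the order of the threshold on random grid instances. Fioravantes et al. (2025) repair schedules after temporary malfunctions, and Ogorelysheva et al. (2026) fence off anomalies in vehicle fleets at runtime. We know of no earlier solvability threshold for MAPPCF.

**Routing on Grids.** Guo and Yu (2022) solve dense random instances without faults, using row and column phases. Correcting one coordinate at a time is standard in packet routing (Leighton 1992). Vertex-disjoint routing is much more restrictive: single-layer layouts of some permutations require cubic area (Aggarwal et al. 1991). See Chuzhoy and Kim (2015) for approximation algorithms.

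**Faulty Meshes.** Grouping faults into boxes and routing around them is familiar from processor arrays (Kaklamanis et al. 1990) and from the fault rings of Boppana and Chalasani (1995). Lemma 4 uses this idea. The deadlock argument of Theorem 3 follows the acyclic-dependency principle of Dally and Seitz (1987). In MAPPCF, however, the traffic itself creates the faults, and no correct agent may be given up. The two sweeps exploit the first feature to meet the second.

## 8 Conclusion and Discussion

We determined, up to a constant factor, how many randomly placed synchronous agents an obstacle-free grid can sustain under $f$ crashes. For one crash, asynchrony leaves this order unchanged. The results are asymptotic, and the constants are too large to predict success rates on small benchmark maps. Several questions remain.

- **Asynchrony with several crashes.** Theorem 1(a) applies to SEQ, but our matching construction requires $f=1$. We do not know the threshold for $f\ge2$.
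- **Makespan.** The synchronous plans take polynomial time but move one agent at a time. It is open how fast execution can be near the threshold.
- **Other workspaces.** Static obstacles create new local obstructions, which may change the exponent $8/5$. It would be useful to know on which maps the product $nf$ can still be proportional to the area.
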